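# Error Feedback Preserves the Advantage of Greedy Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

On a single machine, gradient descent with a greedy compressor such as Top-$k$ can be far faster than its compression parameter $\delta$ predicts. We show that almost all of this gain survives when heterogeneous workers compress separately. For each objective with condition number $\kappa=L/\mu$, we identify the number $N\in[\delta,\delta\kappa]$ that governs the single node rate. However the objective is split into $L$-smooth convex losses, error feedback with a compressed server step converges in $\mathcal O(N\log^2\delta\,\log\frac1\varepsilon)$ rounds. The proof rests on a new inequality that bounds the error of the feedback mechanism by half a time derivative of the local gradients. For Top-$k$, an accelerated variant needs $\tilde{\mathcal O}(\sqrt{\delta N})$ rounds, compared with the optimal $\delta\sqrt\kappa$ for black-box compressors. If the solution has $s$ nonzero entries, the factor $d/k$ in the classical rate can be replaced by $s/k$, up to logarithms. Finally, we prove that with a bounded number of workers and a common minimizer, the resulting $\tilde{\mathcal O}(s\kappa)$ bits are optimal among all protocols in high dimension. We also show that linear compressors can need exponentially more communication than Top-$k$.

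## 1 Introduction

Consider $n$ workers and a server who wish to solve

$$\min_{x\in\mathbb R^d}\ \Big\{F(x):=f(x)+\psi(x)\Big\},\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

Worker $i$ holds the convex and $L$-smooth loss $f_i$, and the losses may differ arbitrarily. The function $\psi$ is proper, closed, convex and known to the server. The main case is $\psi=0$. We assume that a minimizer $x^\star$ exists, and we count the communication from the workers to the server.

### 1.1 Distributed optimization with biased compression

Beznosikov, Horváth, Richtárik and Safaryan (2023) asked whether, and by how much, biased compressors outperform unbiased ones. They showed that Top-$k$ can retain much more of the energy of a typical vector than Rand-$k$, and that on one node the retained energy predicts the progress of each step.

Their distributed theory, however, sees a compressor only through the class $\mathbb B^3(\delta)$, defined by

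$$\mathrm E\|\mathcal C(v)-v\|_2^2\le(1-1/\delta)\|v\|_2^2 .$$

Top-$k$ and unscaled Rand-$k$ both have $\delta=d/k$, so this theory cannot distinguish them.

The obstacle is that the large coordinates of $\nabla f_i$ need not be related to those of $\nabla f$. Their counterexample shows that this can even cause divergence. Error feedback restores convergence. We ask whether it also restores the speed of the greedy method.

### 1.2 Contributions

Write $h:=1+\lceil\log_2\delta\rceil$. Table 1 summarizes our rates.

**(a)** We introduce a fourth parameterization of biased compressors, which records the retained energy as a norm (Section 2). It determines the single node complexity $N$ of each strongly convex objective (Section 3).

**(b)** We prove a tracking inequality for error feedback in which $\delta$ enters only through $h$ (Theorem 4).

**(c)** Our main result, Theorem 5, shows that error feedback attains the single node rate up to a factor $\mathcal O(h^2)$, for every objective and every split into $L$-smooth convex losses. It covers Top-$k$, low-rank compression and scaled sign. The method has one loop, one memory vector per worker and a constant stepsize.

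**(d)** We derive dimension-free rates and an accelerated rate (Sections 4.3 and 4.4).

**(e)** We prove lower bounds for arbitrary protocols, and an exponential separation between Top-$k$ and linear compression (Section 5).

| Setting | Known bound | This paper |
|---|---|---|
| One node | $\delta\kappa\log\frac1\varepsilon$ | $N\log\frac1\varepsilon$ |
| $n$ workers | $\delta\kappa\log\frac1\varepsilon$ | $h^2N\log\frac1\varepsilon$ |
| $n$ workers, accelerated | $\tilde{\mathcal O}(\delta\sqrt\kappa)$ | $\tilde{\mathcal O}(\sqrt{\delta N})$ |
| $n$ workers, $s$-sparse solution | $\frac dk\big(\kappa\log\frac1\varepsilon+\frac D{\mu\varepsilon}\big)$ | $h^2\frac sk\big(\kappa\log\frac1\varepsilon+\frac D{\mu\varepsilon}\big)$ |

**Table 1:** Rounds with Top-$k$. Here $\delta=d/k$, $\delta\le N\le\delta\kappa$, and $D$ measures heterogeneity at the optimum.

Our results require convex losses, and we give no rates for stochastic gradients. We do not know whether the factor $h^2$ is necessary, and we do not claim that the accelerated rate is optimal.

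### 1.3 Related work

The feedback mechanism we use is EF21 (Richtárik et al., 2021), which has complexity $\mathcal O(\delta\kappa\log\frac1\varepsilon)$. Berg Thomsen et al. (2026) analyze it tightly over $\mathbb B^3(\delta)$. He et al. (2023) show that $\delta\sqrt\kappa$ is optimal, up to logarithms, for span-type methods facing a worst-case member of that class. Gruntkowska et al. (2025) combine EF21 with non-Euclidean server steps, as we do, but their rates depend polynomially on the contraction parameter.

The closest result is that of Richtárik et al. (2023), who proved that EF21 with Top-$k$ can beat gradient descent when each feature is held by few workers. We need no assumption of this kind. Moayedikia (2026) gives dimension-free buffer bounds for compressed momentum, with rates that assume bounded gradients. Acharya et al. (2019) achieve sublinear communication for identically distributed data.

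On one node, rates for greedy methods in their own norm are due to Nutini et al. (2015), Karimi et al. (2016) and Locatello et al. (2018). For a shared *linear* sketch, such rates transfer to many workers automatically, because sketching commutes with averaging (see, e.g., Omiya et al., 2026). In this way, the random directional derivative methods of Dvurechensky et al. (2021) give $\ell_1$ bounds comparable to ours for unconstrained Euclidean-smooth problems. Greedy compressors do not commute with averaging. Moreover, Theorem 11 shows that no linear scheme matches our guarantee under restricted smoothness.

Theorem 4 is inspired by half-derivative estimates for parabolic equations (Kaplan, 1966). Its proof uses the dyadic identity behind the inequality of Marchaud (1927). It also pairs inputs and outputs of a nonlinearity at different times, as Zames and Falb (1968) do.

### 1.4 Basic notation and definitions

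We write $\|\cdot\|$ for a general norm and $\|\cdot\|_*$ for its dual. The Euclidean norm of the $k$ largest entries of $v$ is $\|v\|_{(k)}$. Smoothness and strong convexity are Euclidean unless stated otherwise. We abbreviate $\operatorname{avg}_i:=\frac1n\sum_i$ and put

$$F^\star:=F(x^\star),\qquad \mathcal E_t:=\mathrm E F(x^t)-F^\star,\qquad D:=\operatorname{avg}_i\|\nabla f_i(x^\star)\|_2^2 .$$

Wherever a method uses $D$, an upper bound may be substituted. The notation $\tilde{\mathcal O}$ hides logarithms of the problem parameters and of $1/\varepsilon$.

## 2 Biased Compressors

### 2.1 A fourth class of biased compressors

**Definition 1.** Let $\rho\ge1$. We say that $\mathcal C\in\mathbb B^4(\|\cdot\|,\rho)$ if, for all $v\in\mathbb R^d$,

$$\mathrm E\|\mathcal C(v)-v\|_2^2\le\|v\|_2^2-\|v\|_*^2,\qquad \mathrm E\|\mathcal C(v)\|^2\le\rho^2\|v\|_*^2 .\tag{2}$$

We then put $\delta:=\max_{v\ne0}\|v\|_2^2/\|v\|_*^2$.

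The first inequality implies $\|v\|_*\le\|v\|_2\le\|v\|$ and $\mathcal C\in\mathbb B^3(\delta)$. Conversely, $\mathbb B^3(\delta)\subseteq\mathbb B^4(\sqrt\delta\|\cdot\|_2,2\delta)$. So the new class describes the same operators as before. Its benefit is that greedy compressors have $\rho=1$ in a suitable norm.

**Lemma 2.** Let $\mathcal S$ be a closed union of lines through the origin that spans $\mathbb R^d$. Let $\mathcal C(v)$ be a Euclidean nearest point to $v$ in $\mathcal S$. Then $\|v\|_*:=\|\mathcal C(v)\|_2$ is a norm, and $\mathcal C\in\mathbb B^4(\|\cdot\|,1)$. We call such a compressor *greedy*.

*Proof.* The squared distance from $v$ to the line through a unit vector $a$ is $\|v\|_2^2-\langle a,v\rangle^2$. Hence

$$\|\mathcal C(v)\|_2=\max\{\langle a,v\rangle: a\in\mathcal S,\ \|a\|_2=1\}.$$

This is a norm, and the first part of (2) holds with equality. The unit ball of $\|\cdot\|$ is the convex hull of the unit vectors of $\mathcal S$. Thus $\|c\|=\|c\|_2$ for $c\in\mathcal S$, which gives the second part. ∎

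### 2.2 Examples

**(a) Top-$k$** is greedy, with $\|v\|_*=\|v\|_{(k)}$ and $\delta=d/k$. Here $\|\cdot\|$ is the $k$-support norm (Argyriou et al., 2012). As recalled in Appendix A,

$$\max\{\|x\|_2,\|x\|_1/\sqrt k\}\le\|x\|\le\|x\|_2+\|x\|_1/\sqrt k .\tag{3}$$

**(b) Best rank-$r$ approximation** of a $p\times p$ matrix is greedy, with $\delta=p/r$. The norms are those of Top-$r$, applied to the singular values.

**(c) Scaled sign**, $\mathcal C(v)=\frac{\|v\|_1}{d}\operatorname{sign}(v)$ with $\operatorname{sign}(0)=1$, is greedy. Here $\|x\|=\sqrt d\|x\|_\infty$ and $\delta=d$.

**(d) Top-$k$ combined with dithering.** Let $\mathcal Q$ be unbiased, create no new nonzero entries, and satisfy $\mathrm E\|\mathcal Q(w)\|_2^2\le\zeta\|w\|_2^2$. Expanding the square shows that $\zeta^{-1}\mathcal Q\circ\text{Top-}k$ satisfies (2) with $\|v\|_*=\|v\|_{(k)}/\sqrt\zeta$ and $\rho=\sqrt\zeta$.

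## 3 Gradient Descent with Biased Compression

We first fix the benchmark. Let $\psi=0$, and suppose that one node has access to $\nabla f$ and runs

$$x^{t+1}=x^t-\eta\,\mathcal C(\nabla f(x^t)).\tag{CGD}$$

Define

$$\mu_{\mathcal C}:=\inf_{x\ne x^\star}\frac{\|\nabla f(x)\|_*^2}{2(f(x)-f(x^\star))},\qquad N:=\frac L{\mu_{\mathcal C}} .$$

**Theorem 3.** Let $f$ be $L$-smooth and $\mu$-strongly convex, and let $\mathcal C\in\mathbb B^4(\|\cdot\|,\rho)$.

1. We have $\delta\le N\le\delta\kappa$.
2. With $\eta=1/L$, CGD satisfies $\mathcal E_t\le(1-1/N)^t\mathcal E_0$.
3. There is a starting point from which CGD, with any $\eta\le1/L$, needs at least $N/(16\rho^2)$ steps to halve $\mathcal E_0$. If $N$ is that of Top-$k$, the lower bound $N/16$ also holds for every compressor in $\mathbb B^3$ with $k$-sparse outputs and every $\eta\le1/(2L)$.

Part 2 is the standard steepest descent bound. Part 3 shows that, for a greedy compressor, $N$ is the true halving time on $f$ from its worst starting point, up to a constant.

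For Top-1 and a quadratic with Hessian $\mathbf A$, we have

$$N=L\max_{\sigma\in\{\pm1\}^d}\sigma^\top\mathbf A^{-1}\sigma .$$

If $\mathbf A=\operatorname{diag}(\mu,L,\dots,L)$, then $N=\kappa+d-1$, far below $d\kappa$. If instead the bottom unit eigenvector $w$ is uniformly random, then $N\ge\kappa\|w\|_1^2\approx\frac2\pi d\kappa$. The gain therefore depends strongly on the objective, and we want a distributed guarantee that adapts to it.

## 4 Distributed Setting

### 4.1 Error feedback

> **Algorithm 1: EF21 with a steepest descent server step**
>
> **Parameters:** compressors $\mathcal C_i^t\in\mathbb B^4(\|\cdot\|,\rho)$, each independent of the past; stepsize $\eta=1/(648\rho h^2L)$.
>
> **Initialization:** $x^0\in\operatorname{dom}\psi$, and $g_i^{-1}=0$ for all $i$.
>
> For $t=0,1,2,\dots$:
>
> 1. Worker $i$ sends $c_i^t=\mathcal C_i^t(\nabla f_i(x^t)-g_i^{t-1})$ and sets $g_i^t=g_i^{t-1}+c_i^t$.
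> 2. The server forms $g^t=\operatorname{avg}_i g_i^t$ and broadcasts
> $$x^{t+1}\in\arg\min_x\Big\{\langle g^t,x\rangle+\psi(x)+\tfrac1{2\eta}\|x-x^t\|^2\Big\}.$$

For $\psi=0$ and a greedy compressor, the server can take

$$x^{t+1}=x^t-\eta\,\mathcal C(g^t),$$

so both directions of communication are then compressed.

### 4.2 A tracking inequality

We study one worker in isolation. Let $u^0,u^1,\dots$ be square-integrable random vectors that are constant from some deterministic time on. Given $g^{-1}$, define

$$v^t=u^t-g^{t-1},\qquad c^t=\mathcal C^t(v^t),\qquad g^t=g^{t-1}+c^t,$$

where $\mathcal C^t\in\mathbb B^4(\|\cdot\|,\rho)$ is independent of $v^t$. Put $u^t=g^{-1}$ for $t<0$, and let

$$q_m(u)^2:=\frac1m\sum_{t\in\mathbb Z}\mathrm E\|u^t-u^{t-m}\|_2^2 .$$

**Theorem 4.** With $M=2^{h-1}$,

$$\boxed{\ \sum_{t\ge0}\mathrm E\|v^t\|_*^2\le6\rho\Big(\sum_{m\in\{1,2,4,\dots,M\}}q_m(u)\Big)^2 .\ }$$

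The usual analysis looks only at consecutive inputs. This corresponds to the estimate $q_m\le\sqrt m\,q_1$, which brings back the factor $\delta$. We will show that, along Algorithm 1, convexity bounds $q_m$ uniformly in $m$.

*Proof.* Set $v^t=c^t=0$ for $t<0$. On sequences of random vectors, use the inner product $(a,b)=\sum_t\mathrm E\langle a^t,b^t\rangle$ and its norm $|a|$. Let $(\Delta_ma)^t=a^t-a^{t-m}$. Write $S$ for the left-hand side, and put $\nu_m=|\Delta_mv|/\sqrt m$.

Once $u$ is constant, $\mathrm E\|v^t\|_2^2$ decays geometrically. So $S$ is finite, and $|v|^2\le\delta S\le MS$.

*Step 1: energy.* We have $v^t-c^t=v^{t+1}-(\Delta_1u)^{t+1}$. Summing the first inequality of (2) over $t$ gives

$$S\le|v|^2-|v-\Delta_1u|^2\le2(v,\Delta_1u).\tag{4}$$

*Step 2: regularity of the error.* We have $(\Delta_mv)^t=(\Delta_mu)^t-\sum_{l=1}^mc^{t-l}$. For each $l$, duality and the second inequality of (2) give

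$$\Big|\sum_t\mathrm E\langle c^{t-l},v^t-v^{t-m}\rangle\Big|\le\Big(\sum_t\mathrm E\|c^t\|^2\Big)^{1/2}\cdot2\sqrt S\le2\rho S .$$

Taking the inner product with $\Delta_mv$ and dividing by $m$ yields $\nu_m^2\le q_m\nu_m+2\rho S$. Hence

$$\nu_m\le q_m+\sqrt{2\rho S}.\tag{5}$$

*Step 3: splitting the difference.* Since $\Delta_{2m}=2\Delta_m-\Delta_m^2$, telescoping over dyadic $m$ gives

$$\Delta_1=\frac{\Delta_M}M+\sum_{m<M}\frac{\Delta_m^2}{2m}.$$

Insert this in (4), and move one factor $\Delta_m$ onto $v$, using $|\Delta_m^*v|=|\Delta_mv|$. With $Q=\sum_{m\le M}q_m$, inequality (5) gives

$$S\le2\sqrt S\,q_M+\sum_{m<M}\nu_mq_m\le2\sqrt{\rho S}\,Q+Q^2 .$$

Therefore $\sqrt S\le(1+\sqrt2)\sqrt\rho\,Q$. ∎

### 4.3 Complexity theory

We can now state the main result.

**Theorem 5 (Convergence of Algorithm 1).** Suppose that $\mu_{\mathcal C}>0$ satisfies

$$\|G\|_*^2\ge2\mu_{\mathcal C}(F(x)-F^\star)\qquad\text{for all $x$ and all }G\in\partial F(x).$$

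Let $N=L/\mu_{\mathcal C}$ and $\Psi_0=\mathcal E_0+\frac1{36L}\operatorname{avg}_i\|\nabla f_i(x^0)\|_2^2$. Then, for all $t\ge0$,

$$\boxed{\ \mathcal E_t\le2^{\,1-\lfloor t/T_0\rfloor}\,\Psi_0,\qquad T_0=\big\lceil11000\,\rho h^2(N+\delta)\big\rceil .\ }$$

In particular, for $\psi=0$, a strongly convex $f$ and a greedy compressor, $\mathcal O(h^2N\log(2+\Psi_0/\varepsilon))$ rounds suffice, with $N$ as in Theorem 3.

Apart from the common smoothness bound $L$, the rate depends only on the average $f$. The local gradients may be dense and may be large at the optimum. The stepsize uses neither $\mu_{\mathcal C}$ nor $D$, so the method adapts to $N$ automatically. By Theorem 3, no sparsifier in CGD, even with access to the full gradient, has a worst-start halving time that improves on $T_0$ for Top-$k$ by more than $\mathcal O(h^2)$.

The next results can terminate in far fewer than $\delta$ rounds, that is, before any worker could have sent one full gradient. An *epoch* runs Algorithm 1 from zero memory for $T$ rounds and returns the average of $x^1,\dots,x^T$.

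**Theorem 6.** Let $\psi$ be the indicator of a compact convex set $X$, with $\|x-x^\star\|\le R$ on $X$. A sequence of epochs reaches expected error $\varepsilon$ in

$$T=\mathcal O\Big(\rho h^2\Big(\frac{LR^2}\varepsilon+\frac{DR^2}{\varepsilon^2}\Big)\Big)$$

rounds. For Top-$k$, this holds with messages of $\mathcal O(k\log(ndT))$ bits.

For Top-1, $R$ is an $\ell_1$ radius. For scaled sign on a cube, $R$ is at most the Euclidean diameter. In that case, when $D=0$, we recover the bound of uncompressed gradient descent up to $\log^2d$, although $\delta=d$.

**Corollary 7 (Sparse solutions).** Let $\psi=0$. Suppose that $x^\star$ has at most $s$ nonzero entries, where $s\ge k$, and that $\|x^\star\|_2\le r_0$. Assume

$$f(x^\star+z)-f(x^\star)\ge\tfrac\mu2\|z\|_2^2\qquad\text{whenever }\|z\|_1\le12\sqrt s\,\|z\|_2 .\tag{6}$$

For $\varepsilon\le\mu r_0^2/32$, a sequence of epochs with Top-$k$ reaches error $\varepsilon$ in

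$$\boxed{\ \mathcal O\Big(h^2\,\frac sk\Big(\frac L\mu\log\frac{\mu r_0^2}\varepsilon+\frac D{\mu\varepsilon}\Big)\Big)\ \text{rounds.}}$$

Condition (6) follows from strong convexity of $f$, but it also permits fewer samples than parameters. In that regime, $L$ and $D$ may themselves grow with $d$. Top-$k$ avoids this growth too.

**Proposition 8 (Restricted constants).** Use Top-$k$, and suppose that every epoch has fewer than $\bar T$ rounds, where $k\bar T\le d$. Then Theorem 6 and Corollary 7 remain valid with the following replacements:

- $h=1+\lceil\log_2\bar T\rceil$;
- $L$ is a smoothness constant of the $f_i$ along $k\bar T$-sparse directions only;
- $D=\operatorname{avg}_i\|\nabla f_i(x^\star)\|_{(k\bar T)}^2$.

### 4.4 Acceleration

We use Algorithm 1 as the inner solver of the contracting proximal method of Doikov and Nesterov (2020).

**Theorem 9.** Let $\psi=0$ and $d\ge3$, and use Top-$k$. Given $R\ge\|x^0-x^\star\|$, there is a deterministic method that reaches error $\varepsilon$ in

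$$\mathcal O\Big(J\,\delta h^2\log\Big[\delta J\Big(2+\frac D{L^2R^2}\Big)\Big]\Big)\ \text{rounds},\qquad J=\mathcal O\Big(1+\sqrt{\frac{LR^2\log d}{\delta\varepsilon}}\Big).$$

If $f$ is strongly convex and $\mu_{\mathcal C}$ is known, the method reduces an error of $2\varepsilon$ to $\varepsilon$ in $\tilde{\mathcal O}(\sqrt{\delta N})$ rounds.

Since $\delta\le N\le\delta\kappa$, the last bound is never worse than $\delta\sqrt\kappa$, up to logarithms. In the diagonal example of Section 3 with $\kappa=d$, it is $\tilde{\mathcal O}(d)$ in place of $d^{3/2}$.

## 5 Superiority of Greedy Compressors

### 5.1 Top-$k$ vs arbitrary protocols

A *protocol* may use unlimited local computation and interaction. Messages from the server are free. Its cost is the worst-case total number of bits sent by the workers.

**Theorem 10.** Let $n$ be even.

1. Let $m\ge2$ and $d\ge sm$. There is a family of quadratic problems with $L=1$, $\mu=1/(6m)$, $D=0$ and an $s$-sparse $x^\star\in\{0,1\}^d$, on which every randomized protocol that reaches error $1/(50m)$ with probability $2/3$ costs $\Omega(s\kappa)$ bits.
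2. Let $40\le m\le d$. There is a family of linear losses on the unit $\ell_1$ ball, with $D=m$, on which every deterministic protocol that reaches error $1/10$ costs at least $nm/8$ bits.

For bounded $n$, part 1 matches Corollary 7 up to logarithms. In particular, the linear dependence on $\kappa$ there cannot be accelerated when $d\gtrsim s\kappa$.

After rescaling, part 2 gives $\Omega(DR^2/\varepsilon^2)$ bits per worker on average, when this quantity lies between a large constant and $d$. In that range, and when $D\ge L\varepsilon$, Theorem 6 with Top-1 is optimal among deterministic protocols for every even $n$, up to logarithms.

### 5.2 Top-$k$ vs linear compressors

In a *linear scheme*, each message is a real number of the form

$$\Big\langle a,\sum_l\lambda_l\nabla f_i(x_l)\Big\rangle,$$

where $i$, $a$, $\lambda_l$ and $x_l$ are determined by shared randomness and earlier messages. The server may process the messages in any way. This covers adaptive sketches of gradients and gradient differences, and Rand-$k$ with error feedback, momentum or variance reduction.

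**Theorem 11.** Let $d\ge3$, let $j^\star$ be uniform in $\{1,\dots,d\}$, and let

$$f_i(x)=\tfrac1{2m}\|W_i(x-e_{j^\star})\|_2^2,$$

where the $W_i\in\mathbb R^{m\times d}$ are independent standard Gaussian matrices. Take $m=\lceil c\log(nd)\rceil$ for a large absolute constant $c$.

With probability at least $0.9$, the Top-1 method of Corollary 7 and Proposition 8 identifies $j^\star$ in $\mathcal O(1)$ rounds. Every linear scheme that identifies $j^\star$ with probability $1/2$ needs $\Omega(d/(nm))$ messages.

# Appendix

## A Basic Facts and Inequalities

**Smoothness.** Suppose that the convex function $f_i$ is $L$-smooth along $K$-sparse directions. The function $\varphi=f_i-\langle\nabla f_i(x),\cdot\rangle$ is minimized at $x$. A Top-$K$ gradient step with stepsize $1/L$ from $y$ decreases $\varphi$ by at least $\|\nabla\varphi(y)\|_{(K)}^2/(2L)$. Therefore

$$\|\nabla f_i(y)-\nabla f_i(x)\|_{(K)}^2\le2L\big(f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle\big).\tag{7}$$

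Take $K=d$, average over $i$, and use the convexity of $\psi$. For $G\in\partial F(x)$, this gives

$$\operatorname{avg}_i\|\nabla f_i(y)-\nabla f_i(x)\|_2^2\le2L\big(F(y)-F(x)-\langle G,y-x\rangle\big).\tag{8}$$

With $x=x^\star$ and $G=0$, it follows that

$$\operatorname{avg}_i\|\nabla f_i(y)\|_2^2\le4L(F(y)-F^\star)+2D .\tag{9}$$

**Block decomposition.** Sort the entries of $x$ by decreasing magnitude and cut them into blocks $x_{[1]},x_{[2]},\dots$ of size $k$. Then $\|x_{[l+1]}\|_2\le\|x_{[l]}\|_1/\sqrt k$, so

$$\sum_{l\ge2}\|x_{[l]}\|_2\le\|x\|_1/\sqrt k .\tag{10}$$

This proves the upper bound in (3). For the lower bound, pair $x$ with $x/\|x\|_2$ and with $\operatorname{sign}(x)/\sqrt k$.

## B Proofs for Section 3

**Proof of Theorem 3.** We have

$$\|\nabla f(x)\|_2^2\le2L(f(x)-f(x^\star))\le N\|\nabla f(x)\|_*^2 .$$

Since $\nabla f$ is onto, $\delta\le N$. Also $\|\nabla f(x)\|_*^2\ge2\mu(f(x)-f(x^\star))/\delta$, so $N\le\delta\kappa$.

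For $g=\nabla f(x)$, smoothness and (2) give

$$\mathrm Ef(x-\eta\,\mathcal C(g))\le f(x)-\tfrac\eta2\|g\|_*^2-\tfrac\eta2(1-\eta L)\,\mathrm E\|\mathcal C(g)\|_2^2 .\tag{11}$$

This proves part 2.

In both cases of part 3, taking $\rho=1$ in the second,

$$\mathcal E_t-\mathcal E_{t+1}\ge\frac L{2\rho^2}\,\mathrm E\|x^{t+1}-x^t\|^2 .$$

In the first case, use the middle term of (11) together with (2). In the second, (11) holds without its middle term, and $\|c\|=\|c\|_2$ for $k$-sparse $c$.

Choose $x^0\ne x^\star$ such that $\gamma:=\|\nabla f(x^0)\|_*$ satisfies $\gamma^2\le4\mu_{\mathcal C}\mathcal E_0$. By convexity and Cauchy–Schwarz, the progress $P=\mathcal E_0-\mathcal E_T$ obeys

$$P\le\gamma\,\mathrm E\|x^T-x^0\|\le\gamma\sqrt{2\rho^2TP/L}.$$

Thus $P\le8\rho^2T\mathcal E_0/N$, which proves part 3. ∎

## C Proofs for Section 4

### C.1 The main estimate

We allow arbitrary initial memories $g_i^{-1}$. To handle rounding, we also let worker $i$ use $\nabla f_i(x^t)+\xi_i^t$ in place of its gradient. Fix $T\ge1$ and define

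$$b_t^2=\operatorname{avg}_i\|\nabla f_i(x^t)-g_i^{t-1}\|_*^2,\qquad V_t=\operatorname{avg}_i\|\nabla f_i(x^t)-g_i^{t-1}\|_2^2,$$

$$\Xi=\sum_{t=0}^T\operatorname{avg}_i\mathrm E\|\xi_i^t\|_2^2,\qquad \Psi=\mathcal E_0+\frac{V_0+5\Xi}{36L}.$$

**Lemma 12.** There are subgradients $G^t\in\partial F(x^t)$ such that

$$\max_{t\le T}\mathcal E_t\le2\Psi,\qquad\sum_{t=0}^T\mathrm Eb_t^2\le\frac{4\Psi}\eta,\qquad\sum_{t=1}^T\mathrm E\|G^t\|_*^2\le\frac{16\Psi}\eta .$$

*Proof.* Comparing the server's objective at $x^{t+1}$ and at $x^\star$ bounds $\|x^{t+1}\|$ by an affine function of $\|x^t\|$ and $\|g^t\|_*$. Together with (2), this shows by induction that all second moments below are finite.

*Step 1: descent.* Let $a_t=\|x^t-x^{t-1}\|/\eta$. By optimality of the server step, there is $p^t\in\partial\psi(x^t)$ such that $w^t=g^{t-1}+p^t$ satisfies

$$\|w^t\|_*=a_t,\qquad\langle w^t,x^t-x^{t-1}\rangle=-\eta a_t^2 .$$

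Put $G^t=\nabla f(x^t)+p^t$. Then $\|G^t-w^t\|_*\le b_t$, and convexity gives

$$F(x^t)-F(x^{t-1})\le\langle G^t,x^t-x^{t-1}\rangle\le-\tfrac\eta2a_t^2+\tfrac\eta2b_t^2 .$$

Let $B=\sum_{t=0}^T\mathrm Eb_t^2$ and $U=\mathcal E_0+\eta B/2$. Summing, and using $\|G^t\|_*\le a_t+b_t$, we obtain

$$\max_{t\le T}\mathcal E_t\le U,\qquad B\le\frac{2U}\eta,\qquad\sum_{t=1}^T\mathrm Ea_t^2\le\frac{2U}\eta,\qquad\sum_{t=1}^T\mathrm E\|G^t\|_*^2\le\frac{8U}\eta .\tag{12}$$

It remains to prove that $U\le2\Psi$.

*Step 2: variation of the local gradients.* For this step, set $x^t=x^0$ for $t<0$ and $x^t=x^T$ for $t>T$. Let $\tilde u_i^t=\nabla f_i(x^t)$, and fix $m\ge1$. By (8),

$$\sum_{t=1}^T\operatorname{avg}_i\mathrm E\|\tilde u_i^t-\tilde u_i^{t-m}\|_2^2\le2L\sum_{t=1}^T\Big(\mathcal E_{t-m}-\mathcal E_t+\mathrm E\langle G^t,x^t-x^{t-m}\rangle\Big).$$

The differences telescope to at most $m\mathcal E_0\le mU$. Write $x^t-x^{t-m}$ as a sum of $m$ steps. By Cauchy–Schwarz and (12), the inner products sum to at most

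$$m\eta\sqrt{8U/\eta}\,\sqrt{2U/\eta}=4mU .$$

The only other nonzero increments have $T<t\le T+m$. Each contributes at most $8LU$, as we see by comparing both gradients with $\nabla f_i(x^\star)$ through (8). Hence

$$\operatorname{avg}_iq_m(\tilde u_i)^2\le18LU\qquad\text{for every }m\ge1 .\tag{13}$$

*Step 3: closing the loop.* Define $u_i^t$ to be $g_i^{-1}$ for $t<0$, the actual input $\tilde u_i^t+\xi_i^t$ for $0\le t\le T$, and $\tilde u_i^T$ for $t>T$. This sequence is the sum of three parts: $\tilde u_i$, the errors, and a single jump of size $\nabla f_i(x^0)-g_i^{-1}$. The jump affects exactly $m$ increments of lag $m$. Therefore

$$\operatorname{avg}_iq_m(u_i)^2\le3(18LU+4\Xi+V_0).$$

Apply Theorem 4 to each worker, and use Cauchy–Schwarz over the $h$ scales:

$$B\le2\cdot6\rho h^2\cdot3(18LU+4\Xi+V_0)+2\Xi\le36\rho h^2(18LU+V_0+5\Xi).$$

Since $\eta=1/(648\rho h^2L)$, we get $U=\mathcal E_0+\eta B/2\le\Psi+U/2$. ∎

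### C.2 Proof of Theorem 5

Here $\Xi=0$. Let $\Psi_t=\mathcal E_t+\mathrm EV_t/(36L)$. Apply Lemma 12 from any time $t_0$, conditionally on the current state. Using $V_t\le\delta b_t^2$ and the hypothesis on subgradients, we get

$$\sum_{t>t_0}\Psi_t\le\Big(\frac8{\mu_{\mathcal C}}+\frac\delta{9L}\Big)\frac{\Psi_{t_0}}\eta\le\frac{T_0}2\Psi_{t_0}.$$

So one of the next $T_0$ indices has $\Psi_t\le\Psi_{t_0}/2$. By induction, there are times $t_j\le jT_0$ with $\Psi_{t_j}\le2^{-j}\Psi_0$. Applying Lemma 12 from $t_j$ gives, for all $t\ge jT_0$,

$$\mathcal E_t\le2^{1-j}\Psi_0,\qquad\mathrm E\|G^{t+1}\|_*^2\le2^{4-j}\Psi_0/\eta .\tag{14}$$

This proves the theorem. ∎

### C.3 Proof of Theorem 6

The initial error is at most $\varepsilon_0:=\sqrt DR+LR^2/2$. Put $\varepsilon_j=2^{-j}\varepsilon_0$, and let epoch $j\ge1$ have length

$$T_j=\big\lceil25000\,\rho h^2R^2(L\varepsilon_j+D)/\varepsilon_j^2\big\rceil .$$

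Suppose that the epoch starts with expected error at most $2\varepsilon_j$, and that $\Xi\le L\varepsilon_j+D$. By (9), $L\,\mathrm E\Psi\le2.4(L\varepsilon_j+D)$.

Convexity gives $F(x^t)-F^\star\le R\|G^t\|_*$. By Lemma 12 and Jensen's inequality, the output has expected error at most

$$R\sqrt{16\,\mathrm E\Psi/(\eta T_j)}\le\varepsilon_j .$$

Stop at the first $\varepsilon_j\le\varepsilon$. The expression inside the ceiling is at least $1$ and at least doubles with $j$, so summing the $T_j$ proves the bound on rounds.

For Top-$k$, round each gradient entry in epoch $j$ to the nearest multiple of $\gamma$, where

$$\gamma^2=\frac{L\varepsilon_j+D}{d(T_j+1)} .$$

The condition on $\Xi$ then holds, and every transmitted value is a multiple of $\gamma$. By Lemma 12, its magnitude is at most

$$\sqrt n\,(b_t+\sqrt\Xi)=\mathcal O\big(h\sqrt{n(L\varepsilon_j+D)}\big).$$

So each value and its index fit in $\mathcal O(\log(ndT_j))$ bits. ∎

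### C.4 Proof of Corollary 7

We use the multistage scheme of Agarwal et al. (2012) and Juditsky et al. (2023). Suppose that $y$ is $s$-sparse and $\|y-x^\star\|_2\le r$. Initially $y=0$ and $r=r_0$. The set

$$X=\{x:\ \|x-y\|_2\le r,\ \|x-y\|_1\le\sqrt{2s}\,r\}$$

contains $x^\star$, and by (3) we may take $R=5r\sqrt{s/k}$. Theorem 6 finds $x\in X$ with error at most $\varepsilon_r=\mu r^2/32$ in

$$\mathcal O\Big(h^2\frac sk\Big(\frac L\mu+\frac D{\mu\varepsilon_r}\Big)\Big)$$

rounds.

The vector $z=x-x^\star$ has $\|z\|_1\le3\sqrt s\,r$. If $\|z\|_2>r/4$, then (6) applies and gives an error larger than $\varepsilon_r$. Hence $\|z\|_2\le r/4$.

Let $y^+$ be a nearest $s$-sparse vector to $x$. Then $\|y^+-x^\star\|_2\le2\|z\|_2\le r/2$. Repeat with $y^+$ and $r/2$, and return $x$ once $\varepsilon_r\le\varepsilon$. Summing over the stages proves the claim. ∎

### C.5 Proof of Proposition 8

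Fix an epoch and a worker. Let $I$ be the set of coordinates that this worker selects at times $0,\dots,T$, so that $|I|\le k\bar T$. Restricting its inputs to $I$, with the same choices at ties, changes neither its messages nor $\|v^t\|_*$ at these times.

On $\mathbb R^I$, Top-$k$ has $\delta\le\bar T$, and $\|w_I\|_2\le\|w\|_{(k\bar T)}$ for all $w$. Thus Theorem 4 bounds $\sum_{t\le T}\|v^t\|_*^2$ with the new $h$ and with $q_m$ measured in $\|\cdot\|_{(k\bar T)}$.

By (7), inequalities (8) and (9) hold in this norm with the restricted constants. Lemma 12 follows as before, with $V_0$ measured in the same norm.

Finally, each $x-x^\star$ with $x\in X$ is a convex combination of $k$-sparse vectors of Euclidean length at most $R$. By convexity, the initial error is still at most $\sqrt DR+LR^2/2$. The rest of the proofs is unchanged. ∎

### C.6 Proof of Theorem 9

*The prox function.* Let $p=1+1/\ln d$ and

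$$\omega(x)=\|x-x^0\|_2^2+\frac{e^2\ln d}k\|x-x^0\|_p^2 .$$

The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ (Ball et al., 1994), and $\|z\|_1\le e\|z\|_p$. By (3), the Bregman divergence of $\omega$ satisfies

$$B_\omega(x,z)\ge\tfrac12\|x-z\|^2,\qquad B_\omega(x^\star,x^0)\le\Gamma:=(1+e^2\ln d)R^2 .$$

*The method.* Put $y_0=z_0=x^0$ and

$$\alpha_j=\frac{j\delta}{2L},\qquad A_j=\sum_{l\le j}\alpha_l,\qquad J=\Big\lceil4\sqrt{\frac{L\Gamma}{\delta\varepsilon}}\Big\rceil,\qquad\tau=\frac{\sqrt{\Gamma/2}}J .$$

At stage $j=1,\dots,J$, define

$$y(z)=\frac{A_{j-1}y_{j-1}+\alpha_jz}{A_j},\qquad F_j(z)=\operatorname{avg}_iA_jf_i(y(z))+B_\omega(z,z_{j-1}).$$

Run Algorithm 1 on $F_j$ from $z_{j-1}$, with the Bregman term as $\psi$, to obtain $z_j$ with $\|\nabla F_j(z_j)\|_*\le\tau$. Set $y_j=y(z_j)$.

*The outer loop.* By convexity,

$$A_jf(y_j)\le A_{j-1}f(y_{j-1})+\alpha_jf(x^\star)+\alpha_j\langle\nabla f(y_j),z_j-x^\star\rangle .$$

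Substitute $\alpha_j\nabla f(y_j)=\nabla F_j(z_j)-\nabla\omega(z_j)+\nabla\omega(z_{j-1})$ and use the three-point identity. The potential

$$\Phi_j=A_j(f(y_j)-f(x^\star))+B_\omega(x^\star,z_j)$$

then satisfies $\Phi_j\le\Phi_{j-1}+\tau\sqrt{2\Phi_j}$. Hence $\sqrt{\Phi_j}\le\sqrt{\Phi_{j-1}}+\sqrt2\,\tau$, and $\Phi_j\le4\Gamma$ for $j\le J$. The final error is at most $16L\Gamma/(\delta J^2)\le\varepsilon$.

*The inner loop.* The local losses in $F_j$ have smoothness $L\alpha_j^2/A_j\le\delta$, and $F_j$ is $1$-strongly convex with respect to $\|\cdot\|$. Theorem 5 therefore applies with $N=\delta$ and $T_0=\mathcal O(h^2\delta)$.

The point $\hat y=y(z_{j-1})$ is a convex combination of $z_0,\dots,z_{j-1}$, so $\|\hat y-x^\star\|_2^2\le8\Gamma$. Since $\nabla F_j(z_{j-1})=\alpha_j\nabla f(\hat y)$, the initial inner potential is at most

$$\alpha_j^2\operatorname{avg}_i\|\nabla f_i(\hat y)\|_2^2\le\alpha_J^2(2D+16L^2\Gamma).$$

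By (14), the tolerance $\tau$ is met after $\mathcal O\big(h^2\delta\log[\delta J(2+D/(L^2R^2))]\big)$ rounds.

*Strongly convex objectives.* Run CGD with $\eta=1/L$ from $x^0$, and let $\gamma_t=\|\nabla f(x^t)\|_*$. By (11) and $\gamma_t^2\ge2\mu_{\mathcal C}\mathcal E_t$,

$$\|x^{t+1}-x^t\|=\gamma_t/L\le\sqrt{8/\mu_{\mathcal C}}\,\big(\sqrt{\mathcal E_t}-\sqrt{\mathcal E_{t+1}}\big).$$

Summing gives $\|x^0-x^\star\|^2\le8\mathcal E_0/\mu_{\mathcal C}$. If $\mathcal E_0\le2\varepsilon$, take $R^2=16\varepsilon/\mu_{\mathcal C}$ and use $\delta\le N$. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 10, part 1

Fix disjoint blocks $I_1,\dots,I_s$ of $m$ coordinates each. For a subset $A$ of their union, define the convex and $1$-smooth function

$$f_A(x)=\frac12\sum_{j\notin A}x_j^2+\frac1{2m}\sum_{l=1}^s\Big(\sum_{j\in A\cap I_l}x_j-1\Big)^2 .$$

Half of the workers hold $f_A$ and half hold $f_B$, where $A\cap B$ has exactly one element $j_l$ in each block. Both functions vanish at the indicator vector $x^\star$ of $A\cap B$, so $D=0$.

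For $z=x-x^\star$,

$$4f(x)\ge P:=\sum_{j\notin A\cap B}z_j^2+\frac1m\sum_l\Big(\sum_{j\in A\cap I_l}z_j\Big)^2 .$$

Moreover,

$$z_{j_l}^2\le2\Big(\sum_{j\in A\cap I_l}z_j\Big)^2+2m\sum_{j\in I_l\setminus\{j_l\}}z_j^2 .$$

Hence $\|z\|_2^2\le(2m+1)P\le12mf(x)$. So the quadratic $f$ is $1/(6m)$-strongly convex, and an error of at most $1/(50m)$ forces $\|z\|_2<1/2$.

We use the following theorem of Razborov (1992). Two parties hold subsets of a $K$-element set that share at most one element. Deciding whether the subsets are disjoint, with bounded error and public randomness, requires $\Omega(K)$ bits.

Take such an input with $K=s(m-1)$, and divide its universe into $s$ equal blocks. Add to each block a dummy element that belongs to both sets, and permute each block uniformly using public randomness. Each party simulates half of the workers, and both simulate the server, so only the workers' bits are exchanged. They stop the protocol at its bit budget. They answer "disjoint" exactly when its output is within $1/2$ of the indicator vector of the dummies.

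For disjoint inputs, this happens with probability at least $2/3$. For intersecting inputs, one block has two common elements. Given the permuted sets, each is equally likely to be the dummy. The two candidate indicator vectors are $\sqrt2$ apart, so the answer "disjoint" has probability at most $1/2$.

A constant number of repetitions decides disjointness. The cost is therefore $\Omega(sm)=\Omega(s\kappa)$. ∎

### D.2 Proof of Theorem 10, part 2

Let $f_i(x)=-\langle a_i,x\rangle$, where $a_i\in\{\pm1\}^m$ is padded with zeros. Call an input *balanced* if $\sum_ia_i=0$. There are $\binom n{n/2}^m\ge2^{nm/2}$ balanced inputs.

Suppose that the cost is $b\le nm/8$. The inputs with a given transcript form a product set and share an output $x$. Subdivide the $i$-th factor according to $\lfloor8\langle a_i,x\rangle\rfloor$, which takes at most $17$ values. One of the resulting product sets $\prod_iZ_i$ contains at least

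$$2^{nm/2-b}\,17^{-n}\ge2^{nm/4}$$

balanced inputs.

Call $(i,j)$ *free* if coordinate $j$ takes both signs on $Z_i$. There are at least $nm/4$ free pairs, so some $j$ is free for at least $n/4$ workers. Take a balanced input in the product set. At least $n/8$ of these workers have the same sign at $j$. Replace their vectors by members of $Z_i$ with the opposite sign at $j$.

The new mean $\bar a$ has $|\bar a_j|\ge1/4$, so the optimal value is at most $-1/4$. The output is still $x$, and $|\langle\bar a,x\rangle|\le1/8$ by the subdivision. The error is thus at least $1/8$, a contradiction. ∎

### D.3 Proof of Theorem 11

*Upper bound.* For any constant $K$ and a large enough $c$, with probability at least $0.9$,

$$\tfrac12\|z\|_2^2\le\tfrac1m\|W_iz\|_2^2\le2\|z\|_2^2$$

for all $i$ and all $K$-sparse $z$. This follows from Baraniuk et al. (2008) and a union bound over the workers. For large $K$, decomposition (10) then gives $\|W_iz\|_2/\sqrt m\ge\|z\|_2/2$ whenever $\|z\|_1\le12\|z\|_2$.

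Apply Proposition 8 with $s=k=r_0=1$, $L=2$, $\mu=1/4$ and $D=0$. The epochs have length $\mathcal O(\log^2\bar T)$, so an absolute constant $\bar T$ is admissible, and we take $K\ge\bar T$. The first stage of Corollary 7 returns a point within $1/4$ of $e_{j^\star}$.

*Lower bound.* We average over the hidden index, as in Arias-Castro et al. (2013). Stack the matrices into $W\in\mathbb R^{nm\times d}$, and reveal $y=We_{j^\star}$ for free. Each message can then be computed from two products of $W$ with vectors chosen by the server.

Fix the shared randomness. A scheme with $q/2$ messages, where $q<d$, is simulated by adaptively chosen orthonormal queries $a_1,\dots,a_q$ with answers $z_l=Wa_l$. Let $P_j$ be the law of $(y,z_1,\dots,z_q)$ when $j^\star=j$. Let $P_0$ be its law when $y$ is instead a standard Gaussian vector independent of $W$. Under $P_0$, all these vectors are independent standard Gaussians. Put

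$$\theta_j=\sum_l(a_l)_j^2,\qquad w_j=\sum_l(a_l)_j\,z_l .$$

For fixed queries, $We_j$ given the answers has law $\mathcal N(w_j,(1-\theta_j)I)$. So on $\{\theta_j<1\}$, the density of $P_j$ with respect to $P_0$ is

$$\ell_j=(1-\theta_j)^{-nm/2}\exp\Big(\frac{\|y\|_2^2}2-\frac{\|y-w_j\|_2^2}{2(1-\theta_j)}\Big).$$

The formula remains valid for adaptive queries, because a transcript determines its queries and its density is the same product of conditional densities. If $\theta_j\le1/2$, then

$$\log\ell_j\ge-\big(\theta_j\|y\|_2^2+2|\langle y,w_j\rangle|+\|w_j\|_2^2\big).$$

Orthonormality gives

$$\sum_j\theta_j=q,\qquad\sum_j\|w_j\|_2^2=\sum_l\|z_l\|_2^2,\qquad\sum_j\langle y,w_j\rangle^2=\sum_l\langle y,z_l\rangle^2 .$$

Draw a transcript from $P_0$ and an independent uniform index $j$. Each of $\theta_j\|y\|_2^2$, $\|w_j\|_2^2$ and $\langle y,w_j\rangle^2$ has mean $\beta:=qnm/d$, and $\theta_j$ has mean at most $\beta$.

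If $\beta$ is below a small absolute constant, Markov's inequality shows that $\theta_j\le1/2$ and $\ell_j\ge0.9$ with probability at least $0.9$. In this experiment, the scheme outputs $j$ with probability at most $1/d$. Its failure probability on the real problem is therefore at least $0.9\,(0.9-1/d)>1/2$. Hence $q=\Omega(d/(nm))$. ∎

## References

- J. Acharya, C. De Sa, D. Foster, K. Sridharan. Distributed learning with sublinear communication. *ICML*, 2019.
- A. Agarwal, S. Negahban, M. Wainwright. Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. *NeurIPS*, 2012.
- A. Argyriou, R. Foygel, N. Srebro. Sparse prediction with the $k$-support norm. *NeurIPS*, 2012.
- E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.
- K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
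- R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.
- D. Berg Thomsen, A. Taylor, A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.
- A. Beznosikov, S. Horváth, P. Richtárik, M. Safaryan. On biased compression for distributed learning. *JMLR*, 2023. arXiv:2002.12410.
- N. Doikov, Yu. Nesterov. Contracting proximal methods for smooth convex optimization. *SIAM J. Optim.*, 2020.
- P. Dvurechensky, E. Gorbunov, A. Gasnikov. An accelerated directional derivative method for smooth stochastic convex optimization. *Eur. J. Oper. Res.*, 2021.
- K. Gruntkowska, A. Gaponov, Z. Tovmasyan, P. Richtárik. Error feedback for Muon and friends. arXiv preprint, 2025.
- Y. He, X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv preprint, 2023.
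- A. Juditsky, A. Kulunchakov, H. Tsyntseus. Sparse recovery by reduced variance stochastic approximation. *Inf. Inference*, 2023.
- S. Kaplan. Abstract boundary value problems for linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa*, 1966.
- H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.
- F. Locatello, A. Raj, S. P. Karimireddy, G. Rätsch, B. Schölkopf, S. Stich, M. Jaggi. On matching pursuit and coordinate descent. *ICML*, 2018.
- A. Marchaud. Sur les dérivées et sur les différences des fonctions de variables réelles. *J. Math. Pures Appl.*, 1927.
- A. Moayedikia. Dimension-free buffer bounds for compressed-momentum error feedback. arXiv:2611.25463, 2026.
- J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, H. Koepke. Coordinate descent converges faster with the Gauss–Southwell rule than random selection. *ICML*, 2015.
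- G. Omiya, P.-L. Poirion, A. Takeda. Randomized subspace Nesterov accelerated gradient. arXiv:2605.00740, 2026.
- A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 1992.
- P. Richtárik, I. Sokolov, I. Fatkhullin. EF21: a new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.
- P. Richtárik, E. Gasanov, K. Burlachenko. Error feedback shines when features are rare. arXiv:2305.15264, 2023.
- G. Zames, P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.
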